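# Undirected Edge-Coverings of Crossing Families of Pairs of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Jordán determined the minimum number of directed edges covering a crossing family of pairs of sets. We solve the undirected problem for every symmetric crossing family. We prove a min–max formula and show that the degree vectors of the coverings (loops allowed) are the integer points of even sum in a contra-polymatroid. We also give a polynomial time algorithm, with degree bounds and node costs, for families given by a list or by a suitable oracle. For making a $(k-1)$-connected graph $k$-connected, two conjectures follow: some minimum augmentation consists of disjoint paths (Frank and Jordán), and for positive node costs the degree vectors of the cheapest augmentations are the integer points of a base polyhedron (Végh). We also characterize, and decide in polynomial time, when a node of even degree can be split off completely while preserving $k$-node-connectivity. All these results concern demands 0 and 1. For general symmetric demands given by an evaluation oracle, we show that no polynomial algorithm exists.

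## 1. INTRODUCTION

A graph becomes $k$-connected once new edges have been placed across all its small node cuts. Each such cut is described by a pair of sets, namely its two sides. For digraphs, Frank and Jordán [6] built a full theory on this description. It contains a min–max theorem for covering pairs of sets, a contra-polymatroid describing the degrees of the coverings, and, as a consequence, optimal augmentations with small degrees.

For undirected graphs they could show only that disjoint paths suffice to raise the connectivity by one. They conjectured that a *minimum* augmentation can be chosen in this form, and noted that this holds for $k\le3$.

Végh [15] later found a min–max formula and a polynomial algorithm for raising the connectivity of a graph by one, also with node-induced costs. He conjectured that the degree sequences of the optimal augmentations form a base polytope, and asked for an abstract version of his theorem. Abstract undirected theorems are known when the two sides of each pair are complementary [1, 4]. For arbitrary starting graphs, augmentation is polynomial for fixed $k$ [8], while its complexity for general $k$ is open (see [11]).

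Our purpose is to establish the undirected theory for all symmetric crossing families. The main result says that, as far as degrees are concerned, every such covering problem is a matching problem. This yields undirected counterparts of Theorem 2.5 of [6] and of the 0–1 case of its degree theorems. Both conjectures follow.

It also settles complete splitting-off for node-connectivity. Earlier splitting theorems, such as those in [2, 8], give sufficient conditions. Finally, it solves the problem of raising by one the connectivity within a set of terminals, using edges between terminals. We do not solve the augmentation problem for arbitrary starting graphs.

Two ideas in the proof are borrowed. Discarding the pairs that cross a chosen pair, and repairing the covering by exchanging end-nodes, goes back to Frank [5], Frank and Végh [7], and Végh [15]. Our auxiliary graph extends Fleiner's reduction of symmetric chain covers to matchings [3], and Végh too uses Fleiner's theorem. What is new is that the repair can be carried out with no underlying graph. Its only obstruction is identified from the crossing property alone, and the resulting reduction preserves all degree vectors at once.

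Section 2 contains the main results, and Section 3 treats degrees and costs. The applications to node-connectivity are in Section 4. Algorithms and their limits are discussed in Section 5.

Let $V$ be a set of $n$ nodes. A *pair* $Z=(X,Y)$ consists of two disjoint non-empty subsets, its *tail* $X$ and its *head* $Y$. Its *reverse* is $\bar Z=(Y,X)$. For $Z'=(X',Y')$ write $Z\le Z'$ if $X\subseteq X'$ and $Y\supseteq Y'$. We say that $Z$ lies *inside* $Z'$ if $X\subseteq X'$ and $Y\subseteq Y'$.

Two pairs are *dependent* if their tails meet and their heads meet. In that case put
$$Z\wedge Z'=(X\cap X',\,Y\cup Y'),\qquad Z\vee Z'=(X\cup X',\,Y\cap Y').$$
Dependent pairs *cross* if they are incomparable under $\le$. A family $\mathcal L$ is *crossing* if it contains the meet and join of any two dependent members. It is *symmetric* if it is closed under reversal. Throughout, $\mathcal L$ is a symmetric crossing family. A member is *essential* if no other member lies inside it.

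Edges are undirected, and parallel edges and loops are allowed. An edge *covers* $(X,Y)$ if it joins $X$ to $Y$. An edge set is a *covering* of $\mathcal L$ if it covers every member, or equivalently every essential member. An edge covering $Z\wedge Z'$ or $Z\vee Z'$ covers $Z$ or $Z'$. Hence:

(1.1) *The members left uncovered by any edge set form a symmetric crossing family.*

The degree vector of $F$ is $d_F$, and $m(R)=\sum_{v\in R}m(v)$. A *minimum* covering is one with the fewest edges.

## 2. MAIN RESULTS

Extending a term of [15], we call a collection $\mathcal C$ of $c\ge2$ disjoint non-empty sets a *clump*. These sets are its *pieces*, and their union is denoted by $U$. A *pair of* $\mathcal C$ is obtained by dividing all the pieces between a non-empty tail and a non-empty head. It is *balanced* if each side has at least two pieces.

We call $\mathcal C$ a *clump of* $\mathcal L$ if all its pairs belong to $\mathcal L$. An edge set covers all pairs of $\mathcal C$ exactly when it *connects* $\mathcal C$, that is, induces a connected graph on the pieces.

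If $x$ and $y$ lie in different pieces $D$ and $D'$, we say that $\mathcal C$ *separates* them, and put
$$\mathrm{lo}(\mathcal C)=(D,U-D),\qquad \mathrm{hi}(\mathcal C)=(U-D',D').$$
These pairs depend on $(x,y)$. We have $\mathrm{lo}\le\mathrm{hi}$, with equality only for $c=2$. A set $\mathcal N$ of clumps is *nested* if any two distinct members separating the same $x,y$ satisfy
$$\mathrm{hi}(\mathcal C)\le\mathrm{lo}(\mathcal C')\quad\text{or}\quad\mathrm{hi}(\mathcal C')\le\mathrm{lo}(\mathcal C).\tag{2.1}$$
Both inequalities together would force $\mathcal C=\mathcal C'$. So (2.1) linearly orders the clumps separating $x$ and $y$.

**THEOREM 2.1.** *There is a nested set $\mathcal N$ of clumps of $\mathcal L$ such that the coverings of $\mathcal L$ and the edge sets connecting all members of $\mathcal N$ have the same set of degree vectors.*

With a nested set $\mathcal N$ we associate a graph $\Gamma(\mathcal N)$, whose nodes are called *ports*. A clump with $c$ pieces has $2c-2$ ports. Each piece has one port that is *available* to it alone, and the other $c-2$ ports are available to every piece of the clump. The *label* of a port is the union of the pieces to which it is available.

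Pieces $D\in\mathcal C$ and $D'\in\mathcal C'$ of distinct clumps *face* each other if $U-D\subseteq D'$ and $U'-D'\subseteq D$. Two ports are adjacent if they are available to pieces facing each other.

For $R\subseteq V$, let $\Pi(R)$ be the set of ports whose label is contained in $R$. For a set $W$ of ports, let $o_R(W)$ be the number of odd components of $\Gamma(\mathcal N)-W$ contained in $\Pi(R)$. Define
$$q(R)=\min\{d_F(R): F\text{ is a covering of }\mathcal L\}.$$

**THEOREM 2.2.** *For every $R\subseteq V$,*
$$q(R)=\max\,(o_R(W)-|W|),\tag{2.2}$$
*where the maximum is over nested sets $\mathcal N$ of clumps of $\mathcal L$ and sets $W$ of ports. One $\mathcal N$ attains the maximum for all $R$. In particular, a minimum covering has $\frac12\max(o_V(W)-|W|)$ edges.*

### Removing crossings

For $K=(A,B)\in\mathcal L$, let $\mathcal L\div K$ consist of the members that cross neither $K$ nor $\bar K$.

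**Lemma 2.3.** *$\mathcal L\div K$ is a symmetric crossing family.*

*Proof.* Let $Z,Z'$ be dependent, with neither crossing $K$. If one of them is $\le K$, or has tail disjoint from $A$, the same holds for $Z\wedge Z'$. Otherwise each is $\ge K$ or has head disjoint from $B$. Since their heads meet, the same alternative holds for both, and hence for $Z\wedge Z'$. Thus the meet does not cross $K$. The same argument applies to $\bar K$, and joins follow by reversal. ∎

Call $K$ *central* if it is a balanced pair of a clump of $\mathcal L$. Three pairs $(A,B)$, $(X,Y)$, $(X',Y')$ are *twisted* if none of
$$A\cap X\cap X',\quad A\cap Y\cap Y',\quad B\cap Y\cap X',\quad B\cap X\cap Y'$$
is empty. This property does not depend on the order of the three pairs.

**Lemma 2.4.** *An essential member is central if and only if it forms a twisted triple with two other members.*

*Proof.* For necessity, choose two pieces on each side and use the other pairs of the clump.

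Conversely, let $K=(A,B)$, $Z=(X,Y)$ and $Z'=(X',Y')$ be twisted. Put
$$P_1=A\cap X,\quad P_2=A\cap Y,\quad P_3=B\cap Y,\quad P_4=B\cap X.$$
Join $Z'$ first with $K\wedge Z=(P_1,B\cup Y)$ and then with $\bar K\wedge\bar Z=(P_3,A\cup X)$. This gives $(X'\cup P_1\cup P_3,\ Y'\cap(P_2\cup P_4))$. Now take the meets with $\bar K\vee Z=(B\cup X,P_2)$ and $K\vee\bar Z=(A\cup Y,P_4)$. Twistedness makes each operation legitimate, and we obtain the member
$$T(K,Z):=(P_1\cup P_3,\ P_2\cup P_4).$$

The triple $K,Z,T:=T(K,Z)$ is again twisted. Therefore $\mathcal L$ also contains
$$T(Z,T)=(P_1\cup P_2,\ P_3\cup P_4),\qquad T(K,T)=(P_1\cup P_4,\ P_2\cup P_3).$$
The first lies inside $K$, so it equals $K$. Meets of these pairs and their reverses give the unbalanced pairs of $\{P_1,\dots,P_4\}$. So this is a clump of $\mathcal L$. ∎

The next lemma is the heart of the proof.

**Lemma 2.5.** *Let $K=(A,B)$ be essential and not central. If $F$ covers $\mathcal L\div K$, then $\mathcal L$ has a covering with degree vector $d_F$.*

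*Proof.* Suppose that members $Z=(X,Y)$ and $Z'=(X',Y')$ are both dependent with $K$. We claim:

(2.3a) *If $X\cap X'\cap A\ne\emptyset$ and $A\not\subseteq X\cup X'$, then $Z$ and $Z'$ are dependent.*

(2.3b) *If $Y\cap Y'\cap B\ne\emptyset$ and $B\not\subseteq Y\cup Y'$, then $Z$ and $Z'$ are dependent.*

Indeed, under the hypothesis of (2.3a),
$$(Z\wedge K)\vee(Z'\wedge K)=(A\cap(X\cup X'),\ B\cup(Y\cap Y'))$$
is a member. If $Y\cap Y'$ were empty, it would lie strictly inside $K$. Reversal gives (2.3b).

A *switch* replaces edges $a\beta,\alpha b$, where $a,\alpha\in A$ and $b,\beta\in B$, by $ab,\alpha\beta$. It preserves degrees. It also preserves the covering of $\mathcal L\div K$. Indeed, a member of that family covered by a removed edge is, after a possible reversal, comparable with $K$. So its head contains $B$ or its tail contains $A$, and a new edge covers it.

Call a pair *double* if its tail and head each meet both $A$ and $B$. Among the edge sets obtainable by switches, choose $F$ to minimize first the number of uncovered members that are not double, and then the number of all uncovered members.

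Let $\mathcal U$ be the family of uncovered members, and suppose that it is non-empty. Each of them is dependent with $K$ or with $\bar K$. Below, minimal and maximal refer to $\le$.

Let $Z_0=(X_0,Y_0)$ be minimal in $\mathcal U$, and let $Z_1=(X_1,Y_1)\in\mathcal U$ satisfy $Z_1\ge Z_0$. Assume that
$$X_0\cap A\ne\emptyset,\qquad Y_1\cap B\ne\emptyset.\tag{2.4}$$
Then both are dependent with $K$. The pairs $Z_0\wedge K$ and $Z_1\vee K$ belong to $\mathcal L\div K$, so they are covered. Hence $F$ has edges $a\beta$ and $\alpha b$ with
$$a\in X_0\cap A,\quad \beta\in B-Y_0,\quad \alpha\in A-X_1,\quad b\in Y_1\cap B.$$
Switching them covers $Z_0$. Call a member *lost* if it is covered before this switch but not after it. No edge of $F^\circ=F-a\beta-\alpha b$ covers a lost member.

**Claim.** *Suppose that $Z_1$ is maximal in $\mathcal U$, or that $X_0\cap B=\emptyset$. Then every lost member can be oriented as $Z=(X,Y)$ so that $a\in X$, $\beta\in Y$, and $Z_1\vee Z$ is a member of $\mathcal U$ strictly above $Z_1$.*

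Suppose first that $\alpha b$ covers a lost member $Z=(X,Y)$, with $\alpha\in X$ and $b\in Y$. Since $Z$ is lost, $a\notin X$ and $\beta\notin Y$. By (2.3b), $Z_0$ and $Z$ are dependent. Their meet is strictly below $Z_0$, so $F$ covers it, whereas $F^\circ$ does not, by (1.1). Its tail contains none of $a,\alpha,b$. The covering edge is therefore $a\beta$, and
$$\beta\in X_0\cap X,\qquad a\in Y.$$
This is impossible if $X_0\cap B=\emptyset$.

So let $Z_1$ be maximal. By (2.3a), $Z_1$ and $\bar Z$ are dependent. Their join $(X_1\cup Y,\ Y_1\cap X)$ is strictly above $Z_1$, since $b\notin X$. Again $F$ covers it and $F^\circ$ does not. Its head contains none of $a,b,\beta$, so $\alpha\in Y_1$. Now the nodes $a,\alpha,b,\beta$ show that $K,Z_1,\bar Z$ are twisted, contrary to Lemma 2.4.

Thus $a\beta$ is the only edge of $F$ covering a lost member $Z$. Orient $Z$ so that $a\in X$ and $\beta\in Y$. Then $b\notin Y$ and $\alpha\notin X$. By (2.3a), $Z_1\vee Z$ is a member. It is strictly above $Z_1$, as $b\notin Y$. By (1.1) it is not covered by $F-a\beta$. Its head contains neither $a$ nor $\beta$, so it belongs to $\mathcal U$. The claim is proved.

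If $Z_1$ is maximal, the claim shows that nothing is lost, contrary to the choice of $F$. Applying this also to $\bar K$, we obtain:

(2.5) *If $Z_0\le Z_1$ are minimal and maximal in $\mathcal U$, respectively, then it cannot happen that $X_0$ meets one of $A,B$ and $Y_1$ meets the other.*

Now take any minimal $Z_0\in\mathcal U$. By symmetry, assume that it is dependent with $K$. By (2.5), every maximal member of $\mathcal U$ above $Z_0$ has head disjoint from $B$. That head must then meet $A$, and (2.5) gives $X_0\cap B=\emptyset$.

Choose $Z_1$ maximal among the members of $\mathcal U$ that are above $Z_0$ and have tail disjoint from $B$. It is not dependent with $\bar K$, so (2.4) holds. Perform the switch, and let $Z=(X,Y)$ be lost, oriented as in the claim.

By the choice of $Z_1$, the tail of $Z_1\vee Z$ meets $B$, so $X$ meets $B$. A maximal member of $\mathcal U$ above $Z_1\vee Z$ has its head in $Y$, so $Y$ meets $A$. Since also $a\in X$ and $\beta\in Y$, the pair $Z$ is double.

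The switch thus loses only double members, and it covers $Z_0$, which is not double. This contradicts the choice of $F$. ∎

### Central members

Let $\mathcal C$ be a clump of $\mathcal L$ having an essential balanced pair. Call $\mathcal C$ *saturated* if there are no member $(X,Y)$ and distinct pieces $D_i,D_j,D_l$ such that $X$ meets $D_i$ and $D_l$, while $Y$ meets $D_j$ and $D_l$.

**Lemma 2.6.** *Let $\mathcal C$ be a clump of $\mathcal L$ with an essential balanced pair $K$.*

(a) *Let $Z=(X,Y)\in\mathcal L$, let $X$ meet $D_i$, and let $Y$ meet $D_j\ne D_i$. Then every other piece $D_l$ is contained in $X\cup Y$. If $D_l$ meets both $X$ and $Y$, splitting it accordingly gives a clump of $\mathcal L$. Hence $\mathcal C$ has a saturated refinement.*

(b) *Let $\mathcal C$ be saturated. If $Z=(X,Y)$ is essential and $\mathcal C$ separates $x\in X$ and $y\in Y$, then $Z$ is a pair of $\mathcal C$, or $Z\le\mathrm{lo}(\mathcal C)$, or $Z\ge\mathrm{hi}(\mathcal C)$. All balanced pairs of $\mathcal C$ are essential.*

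*Proof.* (a) Put $X_l=X\cap D_l$ and $Y_l=Y\cap D_l$. For a pair $(P,Q)$ of the clump $\mathcal C-\{D_l\}$, let $Z[P,Q]=(P\cup X_l,\,Q\cup Y_l)$. If $D_i\subseteq P$ and $D_j\subseteq Q$, then
$$Z[P,Q]=\big(Z\vee(P,Q\cup D_l)\big)\wedge(P\cup D_l,Q)\in\mathcal L.$$
Apply the same formula with $Z[P,Q]$ in place of $Z$. It gives $Z[P',Q']\in\mathcal L$ whenever $(P',Q')$ is dependent with $(P,Q)$. Since $\mathcal C-\{D_l\}$ has at least three pieces, all its pairs are reached by moving one piece at a time. So every $Z[P,Q]$ is a member.

By symmetry, $(P\cup Y_l,\,Q\cup X_l)$ is a member too. Its meet and join with $Z[P,Q]$ are
$$(P,\ Q\cup X_l\cup Y_l)\quad\text{and}\quad(P\cup X_l\cup Y_l,\ Q).$$
For a suitable $(P,Q)$, one of these lies inside $K$. Hence $X_l\cup Y_l=D_l$.

If $X_l$ and $Y_l$ are both non-empty, then $Z[P,Q]\wedge Z[Q,P]=(X_l,U-X_l)$ is a member, and similarly so is $(Y_l,U-Y_l)$. With their reverses, this accounts for all pairs of the refined clump.

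(b) Let $x\in D_i$ and $y\in D_j$. By (a) and saturation, each other piece is contained in $X$ or in $Y$. By symmetry, assume that some such piece $D_l$ is contained in $Y$. Using $D_l$ in the role of $D_j$ gives $D_j\subseteq Y$.

If some piece other than $D_i$ is contained in $X$, then similarly $D_i\subseteq X$. A pair of $\mathcal C$ then lies inside $Z$, and so equals $Z$. Otherwise $U-D_i\subseteq Y$. Then $Z\wedge(D_i,U-D_i)=(X\cap D_i,Y)$ lies inside $Z$. Thus $X\subseteq D_i$, and $Z\le\mathrm{lo}(\mathcal C)$.

Finally, consider an essential member inside a balanced pair. Neither of its sides contains all but one of the pieces. It is therefore a pair of $\mathcal C$, and equals the balanced pair. ∎

Call a clump of $\mathcal L$ *settled* if it is saturated, or if it has two pieces and its pairs are essential and are crossed by no member.

**Lemma 2.7.** *Every set of settled clumps is nested.*

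*Proof.* Let distinct settled clumps $\mathcal C,\mathcal C'$ separate $x,y$. If both have two pieces, their pairs with $x$ in the tail are dependent and do not cross, so (2.1) holds. If exactly one has two pieces, apply Lemma 2.6(b) to its pair. That pair is not a balanced pair of the other clump, since balanced pairs are crossed. Again (2.1) follows.

Let both be saturated. We first show that they have no common balanced pair $K$. Otherwise they have the same union, and, after exchanging their names if necessary, some piece $D$ of $\mathcal C$ meets two pieces $E_1,E_2$ of $\mathcal C'$. These lie on one side of $K$. Choose pieces $E_3,E_4$ of $\mathcal C'$ on the other side.

Take a pair $Z$ of $\mathcal C'$ with $E_1,E_3$ in its tail and $E_2,E_4$ in its head. It is balanced, hence essential. It splits $D$, so it is not a pair of $\mathcal C$. Each of its sides meets both sides of $K$, so neither is contained in a piece of $\mathcal C$. This contradicts Lemma 2.6(b).

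Consequently, each balanced pair of $\mathcal C'$ with $x$ in its tail and $y$ in its head is either $\le\mathrm{lo}(\mathcal C)$ or $\ge\mathrm{hi}(\mathcal C)$. Two incomparable such pairs must be of the same kind. These pairs correspond to the non-empty proper subsets of a set of at least two pieces, and the incomparability graph of those subsets is connected. So all are of the same kind. Their join is $\mathrm{hi}(\mathcal C')$ and their meet is $\mathrm{lo}(\mathcal C')$, which gives (2.1). ∎

*Proof of Theorem 2.1.* We maintain a symmetric crossing subfamily $\mathcal L'$ whose coverings have the same degree vectors as those of $\mathcal L$. We also maintain a set $\mathcal N$ of settled clumps of $\mathcal L'$. Initially $\mathcal L'=\mathcal L$ and $\mathcal N=\emptyset$.

While $\mathcal L'$ has an essential member $K=(A,B)$ that is not a pair of any clump in $\mathcal N$, perform the following *extension step*.

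- If $K$ is central in $\mathcal L'$, add to $\mathcal N$ a saturated clump having $K$ as a balanced pair.
- Otherwise replace $\mathcal L'$ by $\mathcal L'\div K$, and add $\{A,B\}$ to $\mathcal N$.

In the second case, Lemmas 2.3 and 2.5 preserve the conditions on $\mathcal L'$. Neither $K$ nor $\bar K$ crosses a pair of an earlier clump. This follows from the definition for two-piece clumps, and from Lemma 2.6(b) for saturated ones. So the earlier clumps survive, and they remain settled in the smaller family.

Each step adds a new clump, so the process ends. At that point, covering $\mathcal L'$ is equivalent to connecting every member of $\mathcal N$. By Lemma 2.7, $\mathcal N$ is nested. ∎

### Matchings

A *placement* of a set of ports assigns to each of them a node in its label. The *load* of $v\in V$ is the number of ports placed at $v$.

**Lemma 2.8.** *Let $\mathcal N$ be nested.*

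(a) *For any matching of $\Gamma(\mathcal N)$ and any placement of its exposed ports, the load vector is the degree vector of an edge set connecting all clumps of $\mathcal N$.*

(b) *If $F$ connects all clumps of $\mathcal N$, then there are a matching and a placement of its exposed ports with load at most $d_F$.*

*Proof.* (a) Assign the two ends of each matching edge to facing pieces to which they are available. Assign each exposed port to the piece containing its node. In a clump with $c$ pieces, every piece receives at least one of the $2c-2$ ports. Hence some tree on the pieces has these numbers as its degrees. Use the edges of this tree to pair the ports of the clump.

These pairings and the matching together form alternating paths and circuits. Traverse one of them. Suppose that its $i$th tree edge goes from $D_i$ to $D_i'$, in a clump with union $U_i$. Then
$$(D_i,U_i-D_i)\le(U_i-D_i',D_i')\le(D_{i+1},U_{i+1}-D_{i+1}).$$
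On a circuit, equality would hold throughout. Consecutive clumps would then be the same two-piece clump, which is impossible.

So we have a path. Its ends are exposed ports, placed at nodes $x$ and $y$, say. The displayed inequalities give $x\in D_i$ and $y\in D_i'$ for every $i$. Thus the single edge $xy$ realizes every tree edge on the path. Take one such edge for each path.

(b) For each clump, choose edges of $F$ forming a spanning tree on its pieces. Assign the $2c-2$ ends of these edges bijectively to ports available to the corresponding pieces.

For $xy\in F$, order the clumps whose trees use this edge according to (2.1). In two consecutive clumps, the piece of $y$ in the first faces the piece of $x$ in the second. Match the corresponding ports. If the edge is used at all, two of its ports remain, and we place them at $x$ and $y$. ∎

*Proof of Theorem 2.2.* Fix a nested $\mathcal N$. By Lemma 2.8, the minimum of $d_F(R)$ over edge sets connecting its clumps equals the minimum number of ports of $\Pi(R)$ exposed by a matching. Indeed, these ports must be placed in $R$, while every other port can be placed outside $R$.

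We use the subset form of the Tutte–Berge formula [14]. For a set $S$ of nodes of a graph, the minimum number of nodes of $S$ exposed by a matching is the maximum, over node sets $W$, of the number of odd components contained in $S$ after deleting $W$, minus $|W|$.

The minimum above is therefore $\max_W(o_R(W)-|W|)$. It is at most $q(R)$ for every nested set of clumps of $\mathcal L$. It equals $q(R)$ for the set given by Theorem 2.1. ∎

## 3. DEGREE CONSTRAINTS AND NODE COSTS

A *contra-polymatroid function* is a monotone increasing supermodular set function vanishing on the empty set.

**THEOREM 3.1.** *The function $q$ is a contra-polymatroid function. For $m:V\to\mathbf Z_+$ the following are equivalent:*

1. *some covering $F$ satisfies $d_F\le m$;*
2. *some minimum covering $F$ satisfies $d_F\le m$;*
3. *$m(R)\ge q(R)$ for every $R\subseteq V$.*

*Proof.* Take $\mathcal N$ from Theorem 2.1. The sets of ports exposed by maximum matchings of $\Gamma(\mathcal N)$ are the bases of a matroid, the dual of the matching matroid [14]. Every set exposed by a matching contains such a base. Let $r$ be the rank function of this matroid, and let $\Pi$ be the set of all ports.

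By the proof of Theorem 2.2, $q(R)$ is the minimum intersection size of a base with $\Pi(R)$. Hence
$$q(R)=r(\Pi)-r(\Pi-\Pi(R)).\tag{3.1}$$
Let $\Pi_v$ be the set of ports whose label contains $v$. Then $\Pi-\Pi(R)=\bigcup_{v\notin R}\Pi_v$. So (3.1) is monotone increasing and supermodular in $R$. It vanishes at $\emptyset$, since labels are non-empty.

Clearly (2) implies (1), and (1) implies (3). Assume (3), and consider the set system having $m(v)$ copies of each $\Pi_v$. By Rado's theorem [14], its largest independent partial transversal has size
$$\min_{R\subseteq V}\big(m(R)+r(\Pi-\Pi(R))\big).$$
By (3) and (3.1), this equals $r(\Pi)$. Thus some base has a placement with load at most $m$.

By Lemma 2.8 and Theorem 2.1, this load is the degree vector of a covering. Its sum is $r(\Pi)=q(V)$, so the covering is minimum. ∎

**Corollary 3.2.** *A vector $m:V\to\mathbf Z_+$ is the degree vector of a covering, with loops allowed, if and only if $m(V)$ is even and condition (3) holds.*

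*Proof.* Necessity is clear. For sufficiency, take a covering with $d_F\le m$ and pair the unused degrees arbitrarily. ∎

For node costs $c:V\to\mathbf R_+$, let the edge $uv$ cost $c(u)+c(v)$.

**Corollary 3.3.** *The degree vectors of the minimum coverings are exactly the integer points of the base polyhedron*
$$B(q)=\{m: m(V)=q(V),\ m(R)\ge q(R)\text{ for all }R\subseteq V\}.$$
*If $c$ is positive, the degree vectors of the cheapest coverings are also the integer points of a base polyhedron. For non-negative $c$, the same holds for the cheapest coverings with the fewest edges.*

*Proof.* The first statement follows from Theorem 3.1. That theorem also shows that some cheapest covering is minimum, and that all are when $c$ is positive. The vectors in question are therefore the integer points of the face of the integral polyhedron $B(q)$ minimizing $c$. A face of a base polyhedron is a base polyhedron [14]. ∎

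## 4. AUGMENTING NODE-CONNECTIVITY OF GRAPHS

Let $G=(V,E)$ be a simple $(k-1)$-connected graph with $n\ge k+1$. Let $\mathcal L_G$ consist of the pairs $(X,Y)$ with no edge between $X$ and $Y$ and with $|V-X-Y|=k-1$.

The meet and join of two dependent members again have no edges between their sides. Their separators have total size $2(k-1)$, and each has size at least $k-1$. So $\mathcal L_G$ is a symmetric crossing family.

The graph $G+F$ is $k$-connected exactly when $F$ covers $\mathcal L_G$. We then call $F$ *augmenting*. A minimum augmenting set has no loops, no parallel edges and no edges of $G$. Write $q_G$ for the function $q$ of this family.

Theorem 3.1 and Corollary 3.3 give the following result, whose second part is Végh's conjecture.

**THEOREM 4.1.** *For every augmenting set $F$ of a $(k-1)$-connected graph there is a minimum augmenting set $F'$ with $d_{F'}\le d_F$. For positive node costs, the degree vectors of the cheapest augmenting sets are the integer points of a base polyhedron.*

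Next we prove the conjecture of Frank and Jordán.

**THEOREM 4.2.** *Every $(k-1)$-connected graph on at least $k+1$ nodes has a minimum augmenting set consisting of node-disjoint paths.*

*Proof.* The cases $k=1$ and $k=n-1$ are immediate. In the other cases, [6, Corollary 4.8] provides an augmenting set consisting of disjoint paths. By Theorem 4.1, some minimum augmenting set $F$ has all degrees at most two.

Mader [13] proved that if every node of a circuit in a $k$-connected graph has degree greater than $k$, then some edge of the circuit can be deleted while preserving $k$-connectivity. Each node of a circuit of $F$ would have degree at least $k+1$ in $G+F$. By minimality, $F$ has no circuit. ∎

A *complete splitting* at a node $s$ of even degree deletes $s$ and joins its neighbours in pairs. Parallel edges may arise.

**THEOREM 4.3.** *Let $H$ be a simple $k$-connected graph on at least $k+2$ nodes. Let $s$ be a node of even degree, with neighbour set $S$, and put $G=H-s$. There is a $k$-connected complete splitting at $s$ if and only if*
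$$|S\cap R|\ge q_G(R)\quad\text{for every }R\subseteq V(G),$$
*where $q_G$ is given by (2.2).*

*Proof.* The graph $G$ is $(k-1)$-connected. Apply Corollary 3.2 to the characteristic vector of $S$. ∎

The abstract setting also covers connectivity between terminals. Call $T\subseteq V$ *$k$-connected in $G$* if any two of its nodes are joined by $k$ openly disjoint paths. Here parallel edges are allowed and count as separate paths.

**THEOREM 4.4.** *Suppose that $T$ is $(k-1)$-connected in $G$. The edge sets on $T$ whose addition makes $T$ $k$-connected are the coverings of a symmetric crossing family on $T$. Hence Theorems 2.2 and 3.1 apply to them.*

*Proof.* For a pair with both sides meeting $T$, let $f(X,Y)$ be $|V-X-Y|$ plus the number of edges between $X$ and $Y$. By Menger's theorem, $T$ is $j$-connected exactly when $f\ge j$ on all such pairs.

Take the traces $(X\cap T,Y\cap T)$ of the pairs with $f(X,Y)=k-1$. If two traces are dependent, then both sides of the corresponding meet and join meet $T$. The inequality
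$$f(Z\wedge Z')+f(Z\vee Z')\le f(Z)+f(Z')$$
shows that the meet and join have value $k-1$. So the traces form the required family. ∎

## 5. ALGORITHMIC ASPECTS

A *box query* specifies non-empty sets $X_0\subseteq X_1$ and $Y_0\subseteq Y_1$. It asks whether some member satisfies $X_0\subseteq X\subseteq X_1$ and $Y_0\subseteq Y\subseteq Y_1$. For an explicitly listed family this is trivial. For the families of Section 4 it is a minimum cut computation.

**THEOREM 5.1.** *Suppose that $\mathcal L$ is given by an oracle for box queries. Given $m:V\to\mathbf Z_+$ and non-negative rational node costs, one can decide in polynomial time whether a covering with $d_F\le m$ exists. If so, one can find a minimum covering that is cheapest among all coverings with $d_F\le m$.*

*Proof.* We first show how to answer queries for the subfamilies that arise. Let $V'$ be a disjoint copy of $V$, and encode $Z=(X,Y)$ as $Z^\sharp=X\cup(V-Y)'$.

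For fixed $x,y$, the codes of the members with $x\in X$ and $y\in Y$ are closed under union and intersection. Such a family, if non-empty, is described by its least set, its greatest set, and implications of the form "if $u$ is present, so is $w$." We find this description with $O(n^2)$ queries.

The requirement of not crossing $K=(A,B)$ adds the following implications.

| Position of $x,y$ | Each element of | implies each element of |
|---|---|---|
| $x\in A,\ y\in B$ | the complement of $K^\sharp$ | $K^\sharp$ |
| $x\notin A,\ y\in B$ | $A$ | $K^\sharp$ |
| $x\in A,\ y\notin B$ | the complement of $K^\sharp$ | $B'$ |
| $x\notin A,\ y\notin B$ | $A$ | $B'$ |

The requirement of not being covered by $uv$ adds $u\Rightarrow v'$ and $v\Rightarrow u'$. Thus box queries for all these subfamilies reduce to reachability.

With these queries we can find a member, by fixing its elements one at a time. We can shrink it to an essential member, by repeatedly asking for a member inside it that omits one of its nodes. We can test centrality by Lemma 2.4, trying the four witnessing nodes, and saturate a clump by Lemma 2.6(a). So an extension step takes polynomial time.

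A nested set has $O(n^3)$ clumps. Indeed, along the order (2.1) for fixed $x,y$, the pair $\mathrm{lo}$ strictly increases at least every second step, and a chain of pairs has length at most $2n$.

Start with $\mathcal L'=\mathcal L$ and $\mathcal N=\emptyset$. For the current $\mathcal N$, seek a cheapest placement, with load at most $m$, of a set exposed by a maximum matching. This is a weighted matroid intersection problem on the incidences between ports and nodes of their labels. One matroid is the dual matching matroid, with a parallel copy of a port for each incidence. The other is the partition matroid given by $m$.

If no placement exists, Lemma 2.8(b) shows that the problem is infeasible. Otherwise Lemma 2.8(a) gives an edge set $F$ connecting $\mathcal N$. Since every covering of $\mathcal L$ connects $\mathcal N$, the size and cost of $F$ are lower bounds for our problem.

If $F$ covers $\mathcal L'$, then $d:=d_F$ is the degree vector of a covering of $\mathcal L$ attaining both bounds. If it does not, find an uncovered essential member of $\mathcal L'$. This is not a pair of any clump in $\mathcal N$. Perform an extension step with it and repeat. There are $O(n^3)$ repetitions.

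It remains to realize $d$. Use the feasibility test just described to find an edge $uv$ such that the members not covered by $uv$ have a covering with degrees at most $d-\chi_u-\chi_v$. Fix this edge and continue with the remaining family. After at most $d(V)/2$ steps we have the required covering. ∎

In particular, the paths of Theorem 4.2, the splitting of Theorem 4.3 (when it exists), and a minimum augmentation in Theorem 4.4 can all be found in polynomial time, with $k$ part of the input.

### General demands

The directed theory of [6] allows any crossing bi-supermodular demand function $p$, with a polynomial algorithm. Here $p$ is non-negative and integer-valued, and
$$p(Z)+p(Z')\le p(Z\wedge Z')+p(Z\vee Z')$$
for dependent pairs of positive demand. A covering must have at least $p(Z)$ edges covering each $Z$. The undirected algorithm does not extend this far.

**THEOREM 5.2.** *No algorithm using polynomially many evaluations finds the minimum size of an undirected covering of every symmetric crossing bi-supermodular function.*

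*Proof.* Take a matroid on $E$ with rank function $\rho$ and rank $2r$, whose elements are partitioned into couples $\{e,e'\}$. On $E\cup\{t\}$ define
$$p(\{t\},Y)=2r-\rho(E-Y)\quad(\emptyset\ne Y\subseteq E),\qquad p(\{e\},\{t,e'\})=1\quad(e\in E).$$
Give the reversed pairs the same values, and all other pairs value zero. Two dependent pairs of positive demand are comparable, unless both have tail $\{t\}$ or both have head $\{t\}$. In those cases the required inequality is the submodularity of $\rho$.

In a covering, the set $S$ of neighbours of $t$ spans the matroid, and each couple not contained in $S$ needs its edge $ee'$. The covering therefore has at least $|E|/2+|S|/2\ge|E|/2+r$ edges. This bound is attained exactly when some base is a union of couples. Deciding whether such a base exists requires exponentially many oracle calls [9, 12]. ∎

*Remark.* Theorem 5.2 does not decide the complexity of augmenting an arbitrary graph. Nor does it exclude an extension of Theorem 3.1 to general demands, which we have not been able to prove. Some evidence for such an extension is the theorem that the degree sequences of square-free 2-matchings form a jump system [10]. These are the complements of $(n-3)$-connected graphs.
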